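# Transfer Reinforcement Learning with a Shared Tucker Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition tensor with low rank along its state or action mode splits into a thin factor and a large core. Sam, Chen and Yu showed how to transfer the factor from source MDPs to a target MDP. We ask what is possible when the tasks share the core instead. We show that the core can be transferred with $S$ times fewer samples than it takes to learn it. With $N$ source samples, $K$ target episodes and transfer-ability coefficient $\alpha$, our algorithm has regret of order $\sqrt{SK}+\alpha K\sqrt{A/N}$ for Tucker rank $(S,d,A)$, and $\sqrt{AK}+\alpha K\sqrt{S/N}$ for Tucker rank $(S,S,d)$. Lower bounds show that the dependence on $S,A,K,N$ and $\alpha$ is optimal. We also prove that the saving is unavailable to methods that estimate one representation for all targets. The main tool is an exploration algorithm that updates its value functions only polylogarithmically many times and has no burn-in cost in $S$ or $A$.

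## 1 Introduction

Learning an MDP with $S$ states and $A$ actions from scratch costs regret of order $\sqrt{SAK}$ over $K$ episodes. Transfer learning tries to reduce this cost by first querying simulators of related source MDPs.

Sam, Chen and Yu [1] study transfer when the transition tensors have low Tucker rank. In their $(S,S,d)$ setting,
$$P(s'\mid s,a)=\sum_{i\le d}G(a,i)\,U(s',s,i).$$
They assume that the target's *factor* $G$ lies in the span of the source factors, while its *core* $U$ is new. Their $(S,d,A)$ setting treats a state factor in the same way.

The opposite kind of similarity is just as natural. In the recommender example of [1], $G$ gives the genres of each movie and $U$ describes how each genre affects the user. Sharing $G$ models a new user with the same catalogue. Sharing $U$ models a new catalogue for the same user. We therefore ask:

> *If the tasks share the core, what does transfer gain, and how many source samples does it need?*

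Following [1], one would estimate the shared object and give it to an online learner. For cores this is expensive, because each fiber of the core involves a distribution over $S$ next states. The learner only needs to integrate value functions against these distributions, and for one fixed function the cost does not depend on $S$. However, an online learner produces many value functions, each depending on the earlier integrals, so it can overfit the stored samples.

**Our Contributions:** We give a polynomial-time algorithm that avoids this overfitting at a polylogarithmic cost. In the $(S,d,A)$ setting, reaching a given accuracy takes a number of source samples that depends only logarithmically on $S$, while the target regret depends only logarithmically on $A$. In the $(S,S,d)$ setting the roles are exchanged. We need no rank or conditioning assumption on the source $Q^*$ functions.

Our lower bounds determine the minimax regret for every source budget in the $(S,S,d)$ setting, and in the $(S,d,A)$ setting when $S\le A$. We also show that a guarantee holding for all targets at once, as those of [1] do, costs a factor $S$ more. Table 1 lists both halves of the decomposition for each mode.

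| | Tucker rank | Shared half | Target regret | Source samples |
|---|---|---|---|---|
| [1] | $(S,S,d)$ | factor | $\sqrt{SK}$ | $\alpha^2K(1+A/S)$ |
| [1] | $(S,d,A)$ | factor | $\sqrt{AK}$ | $\alpha^2K(1+S/A)$ |
| [1] | $(d,S,A)$ | core | $\sqrt K$ | $\alpha^2KSA$ |
| Theorem 4 | $(S,S,d)$ | core | $\sqrt{AK}$ | $\alpha^2KS/A$ |
| Theorem 4 | $(S,d,A)$ | core | $\sqrt{SK}$ | $\alpha^2KA/S$ |
| Theorem 2, Corollary 7 | $(S,d,A)$ | core, all targets at once | $\sqrt{SK}$ | $\alpha^2KA$ |
| Proposition 3 | $(d,S,A)$ | factor | $\Omega(\sqrt{SAK})$ | any number |

*Table 1: Guarantees with logarithms and polynomial factors in the horizon, rank, number of sources and regularity parameters suppressed. In each row, $\alpha$ refers to the shared half.*

## 2 Related Work

**Transfer RL with low rank structure:** The closest work is [1], whose protocol comes from Agarwal et al. [2]. In both, the transferred object is a feature map of states, actions or state-action pairs. Chai et al. [3] share part of a core matrix between tasks, but the features on both sides of that matrix are known. Anchor states and actions come from [4], and choosing them at random under incoherence comes from [5].

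**Linear mixture MDPs:** Given the source cores exactly, our target is a linear mixture of known models [6, 7, 8], and we use the value-targeted regression of [7]. Those analyses take the base models as given. Applied as black boxes, the bounds of [7, 8] are linear in the number of unknown weights, which gives $S\sqrt K$ or $A\sqrt K$ here.

**Limited adaptivity:** General methods for reusing a sample pay a factor of about $\sqrt R$ for $R$ adaptive queries [9, 10]. Tabular algorithms with few batches are known, but their regret has an extra factor $\sqrt S$ [11] or additive terms of higher degree in $S$ [12].

Our algorithm is closest to Optimistic NPG [13], from which we take the use of fresh on-policy data with slowly changing policies. That method uses order $1/\epsilon$ batches and $1/\epsilon^3$ episodes for accuracy $\epsilon$. We also use paired upper and lower value functions, as in [14], and an exponential potential in the spirit of parallel packing algorithms [15].

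**One task or all tasks:** A factor $S$ also separates task-agnostic exploration [16] from reward-free exploration [17]. Theorem 2 shows such a gap for a learner that can keep interacting with the target.

## 3 Preliminaries

There are $M$ source MDPs and one target MDP, with $S\ge2$ states, $A\ge2$ actions, horizon $H$, and unknown deterministic rewards in $[0,1]$. In the source phase the learner makes at most $N$ queries to generative models of the sources. It then loses access to them and plays $K$ episodes in the target. Initial states are i.i.d. from an unknown distribution.

Regret means $K\,\mathbb E V_1^*(s_1)$ minus the expected total reward. We write $\mathcal T_hV=r_h+P_hV$ for the target's Bellman backup. The letter $c$ denotes a positive absolute constant.

### 3.1 Slices, Factors and Cores

To treat both settings together, write a state-action pair as $(x,y)$, where $x$ is the low rank coordinate. Let $X$ and $Y$ be the numbers of values of $x$ and $y$.

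- In the $(S,d,A)$ setting, $(x,y)=(s,a)$ and $(X,Y)=(S,A)$.
- In the $(S,S,d)$ setting, $(x,y)=(a,s)$ and $(X,Y)=(A,S)$.

The *slice* of the target at $x$ is the array
$$Z_h(x)=\big(r_h(x,y),\,P_h(\cdot\mid x,y)\big)_y .$$
The slices $Z_{m,h}(x)$ of source $m$ are defined likewise.

### 3.2 MDPs with a Shared Core

**Assumption 1.** For each $m$ and $h$,
$$Z_{m,h}(x)=\sum_i F_{m,h}(x,i)\,U_{m,h,i},$$
where the factor $F_{m,h}$ has at most $d$ orthonormal columns and its rows have squared norm at most $\mu d/X$, with $1\le\mu\le X$.

This is the low rank and incoherence condition that [1] places on the sources. The arrays $U_{m,h,i}$ form the core. We replace the span condition on factors in [1] by the same condition on cores.

**Assumption 2.** Every target slice $Z_h(x)$ lies in the span of $\{U_{m,h,i}\}_{m,i}$.

The target then has rank at most $dM$ along $x$. Its factor is unknown and need not be incoherent or related to the source factors.

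## 4 Transfer-ability

Since $U_{m,h,i}=\sum_xF_{m,h}(x,i)Z_{m,h}(x)$, each target slice is a signed combination of source slices. Large coefficients amplify the noise in the source data.

**Definition 1.** The *transfer-ability coefficient* of the core is the least $\alpha$ such that every target slice can be written as
$$Z_h(x)=\sum_{m}\sum_{x'}c_m(x')\,Z_{m,h}(x'),\qquad \max_m\|c_m\|_1\le\alpha .$$

The coefficients sum to one, so $\alpha\ge1/M$. The learner knows upper bounds on $d$, $\mu$ and $\alpha$.

The coefficient of [1] bounds the entries of a change of basis. Suppose the target core is obtained from the source cores with entries at most $\alpha_0$, and the target factor is $\mu$-incoherent of rank $d'$. Then Cauchy–Schwarz gives $\alpha\le\alpha_0d'\sqrt{\mu d}$.

### 4.1 Information Theoretic Lower Bounds

In the $(S,S,d)$ setting, let $S'=S$ and $H_0=\lceil\log_2S\rceil+2$. In the $(S,d,A)$ setting, let $S'=\min(S,A)$ and $H_0=3$.

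**Theorem 1.** *Let $\alpha\ge1$ and $H\ge H_0$. For every learner there is an instance satisfying Assumptions 1 and 2, with $d=M=\mu=2$ and coefficient at most $\alpha$, on which the regret is at least*
$$c\min\Big\{K,\ \sqrt{XK}+\min\big\{\alpha K\sqrt{Y/N},\ \sqrt{S'AK}\big\}\Big\}.$$

The next theorem concerns a stronger guarantee. For fixed sources, let $\mathcal D$ be the record of the source phase. Define the *uniform regret* as
$$\mathbb E_{\mathcal D}\Big[\sup_{\text{target}}\ (\text{regret conditional on }\mathcal D)\Big],$$
where the supremum is over all targets with coefficient at most $\alpha$. Any analysis that first proves an estimated representation accurate, and then uses only that accuracy, bounds this quantity.

**Theorem 2.** *In the $(S,d,A)$ setting, let $\alpha\ge1$, $H\ge2$, and let $S\ge64\log A$ be even. For every learner there are two sources with $d=\mu=1$ for which the uniform regret is at least*
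$$c\min\big\{K,\ \sqrt{AK},\ \alpha K\sqrt{SA/N}\big\}.$$

The proof chooses a target whose reward is aligned with the dynamics of one action but is statistically independent of the source data.

Finally, in the $(d,S,A)$ setting the features transferred in [1] already form the core. The other half is the subspace containing all next-state distributions, and knowing it does not help.

**Proposition 3.** *For $H\ge2$ there is a family of MDPs of Tucker rank at most $(2,S,A)$, with a common known next-state factor and common known rewards, on which every learner has worst-case regret at least $c\min\{K,\sqrt{SAK}\}$.*

The proofs are in Appendix A.

## 5 Algorithm

Set
$$\iota=\log(4SAHKMd),\quad \ell=1+\log A,\quad \Lambda=3H\ell,\quad \Gamma=3H\Lambda,\quad \gamma=1+\tfrac1{2\Gamma}.$$
The notation $\tilde O$ hides powers of $\iota$. Round $j$ of the target phase has $Hn_j$ episodes, where $n_j=\lceil\gamma^j\rceil$. Let $J$ be the round in which episode $K$ is played. Then $J\le 1+4\Gamma\log K=\tilde O(H^2)$.

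The source phase stores raw samples, with a separate block for each round and step.

**Algorithm 1 (Source Phase).**

1. For each $m$ and $h$, draw $k=\lceil16\mu d\iota\rceil$ *anchors* $x$ uniformly and independently. List the $D=Mk$ source-anchor pairs of step $h$ as $(m_i,\bar x_i)$, $i\le D$.
2. For each $j\le J$ and all $h,i,y$, query source $m_i$ at $(h,\bar x_i,y)$ exactly $n_0=\lfloor N/(DYHJ)\rfloor$ times. Store the results in block $(j,h)$.

The target phase estimates backups with the following routine, in which $\xi=\alpha\Lambda\sqrt{M\iota/n_0}$.

**Backup$(V)$.** The inputs are $V:\mathcal S\to[0,\Lambda]$, one source block, and $n$ target transitions $(x_t,y_t,r_t,s_t')$ from step $h$.

1. Let $\phi(y)\in\mathbb R^D$ have as its $i$th entry the average of $r+V(s')$ over the stored queries to source $m_i$ at $(\bar x_i,y)$.
2. For each $(x,y)$, let $I_x=\{t:x_t=x\}$. Let $w\in\mathbb R^{I_x}$ be the shortest vector with $\sum_tw_t\phi(y_t)=\phi(y)$. Return
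$$\hat Q(x,y)=\sum_{t\in I_x}w_t\big(r_t+V(s'_t)\big),\qquad b(x,y)=\big(\Lambda\sqrt\iota+\xi\sqrt{|I_x|}\big)\|w\|_2+\xi. \tag{1}$$
If no such $w$ exists, set $\hat Q(x,y)=0$ and $b(x,y)=\|w\|_2=\infty$.

For each $(h,s)$ the target phase keeps upper and lower action values $\overline Q,\underline Q$, a *level* $\nu$ and a *temperature* $\tau$. Omitting the arguments $(h,s)$, define
$$p(a)=e^{(\overline Q(a)-\nu)/\tau},\qquad |p|=\sum_ap(a),\qquad \overline V=\nu+\tau|p|,\qquad \underline V=\max_a\underline Q(a),$$
with $\overline V_{H+1}=\underline V_{H+1}=0$. The algorithm maintains $|p|\le1$.

The policy starts each episode *active*. While active, it plays $a$ with probability $p(a)$. With the remaining probability $1-|p|$ it becomes inactive, and acts greedily with respect to $\underline Q$ from that step on.

**Algorithm 2 (Target Phase).** Initialize $\underline Q_h=0$, $\overline Q_h=1+(H-h)(1+\ell)$, $\nu_h=\overline Q_h+\log A$ and $\tau_h=1$. For $j=1,\dots,J$:

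1. Play the current policy for $Hn_j$ episodes, stopping after episode $K$. Split these episodes into $H$ groups of size $n_j$.
2. For $h=H,\dots,1$, use group $h$ and block $(j,h)$ to compute
$$(\hat Q^+,b^+)=\text{Backup}(\overline V_{h+1}),\qquad (\hat Q^-,b^-)=\text{Backup}(\underline V_{h+1}).$$
Then update at every state of step $h$, in this order:
$$\overline Q\leftarrow\min\{\overline Q,\hat Q^++b^+\},\qquad \underline Q\leftarrow\max\{\underline Q,\hat Q^--b^-\},$$
$$\tau\leftarrow\frac{\nu-\underline V}{\Lambda},\qquad \nu\leftarrow\max\Big\{\nu-\frac\tau H,\ \tau\log\sum_ae^{\overline Q(a)/\tau}\Big\}.$$

If a confidence bound fails and makes an update undefined, the learner acts arbitrarily from then on.

The level falls slowly, so the probability of an active trajectory grows by at most a factor $e$ per round. Data from one policy therefore suffice to evaluate the next. When the level lags behind $\overline Q$, the policy becomes inactive with some probability. The loss from doing so is charged to a proportional decrease in $\overline V$.

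## 6 Theoretical Results

**Theorem 4.** *Under Assumptions 1 and 2, for all $N,K\ge1$, Algorithms 1 and 2 have regret*
$$\tilde O\Big(H^{11/2}\Big[\sqrt{\mu dM\,XK}+\mu dM^{3/2}\,\alpha K\sqrt{Y/N}\Big]\Big).$$

**Corollary 5.** *Let $d,M,\mu\ge2$, $\alpha\ge1$ and $H\ge H_0$. Up to factors polynomial in $d,M,\mu,H,\iota$, the minimax regret is*
$$\min\big\{K,\ \sqrt{SAK},\ \sqrt{XK}+\alpha K\sqrt{Y/N}\big\}.$$
*This holds throughout the $(S,S,d)$ setting. In the $(S,d,A)$ setting it holds whenever $S\le A$ or $N\ge\alpha^2K/A$.*

Theorem 4 follows from a general guarantee for Algorithm 2. Call a backup routine *$(\varepsilon_1,\varepsilon_2)$-accurate* if two conditions hold for every fixed $V:\mathcal S\to[0,\Lambda]$ and every distribution $\rho$, given $n$ i.i.d. transitions with $(s,a)\sim\rho$:

- With probability at least $1-1/(4HK^2)$, we have $|\hat Q-\mathcal T_hV|\le b$ everywhere.
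- $\mathbb E\,\mathbb E_\rho\min\{\Lambda,2b\}\le\varepsilon(n):=\varepsilon_1/\sqrt n+\varepsilon_2$.

**Theorem 6.** *In any MDP, Algorithm 2 with an $(\varepsilon_1,\varepsilon_2)$-accurate routine uses $\tilde O(H^2)$ rounds and has regret*
$$\tilde O\big(H^4+H^{9/2}\varepsilon_1\sqrt K+H^3\varepsilon_2K\big).$$

**Corollary 7.** *Up to factors polynomial in $d,M,\mu,H,\iota$, Algorithm 2 with suitable backups attains the following.*

*(a) Regret $\sqrt{SAK}$ in any tabular MDP, for every $K$, with no sources.*

*(b) Uniform regret $\sqrt{XK}+\alpha K\sqrt{SY/N}$ under Assumption 1.*

*(c) Regret $\sqrt{(S+A)K}+\alpha K(S+A)/\sqrt N$ for mixed modes. Here each source satisfies Assumption 1 along either states or actions. The target $(r_h,P_h)$ is a sum of two arrays, one for each mode, whose slices are combinations as in Definition 1 of the sources of that mode.*

The targets in (c) can have full Tucker rank. All proofs are in Appendices B and C.

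**Comparison with [1]:** For the same target regret, Table 1 shows that transferring the core takes no more source samples in $S,A,K$ than [1] uses for the factor, although the core is far larger. The method has to differ. When $K\ge A\gg S$, Theorem 2 shows that estimating a representation valid for all targets needs about $\alpha^2KA$ samples to reach regret $\sqrt{SK}$. Theorem 4 needs about $\alpha^2KA/S$.

### 6.1 Discussion of Optimality

We have not optimized the powers of $H$, $d$, $M$ and $\mu$. The lower bounds use the fact that the target factor may be coherent.

One regime of the $(S,d,A)$ setting remains open. If $S>A$ and $N<\alpha^2K/A$, our lower bound stops growing at $\sqrt{(S+A^2)K}$. This regime includes learning with no sources at all. We also do not claim that the source term in Corollary 7(c) is optimal.

## 7 Conclusion

In the $(S,S,d)$ and $(S,d,A)$ settings, either half of the decomposition can be transferred, and the two halves remove opposite dimensions from the regret. Transferring the core at the optimal cost means using source samples that are too few to learn it. Few rounds of adaptivity make this possible. Our analysis relies on i.i.d. initial states, and we do not know whether the same source budget suffices when they are adversarial.

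## A Proofs of the Lower Bounds

### A.1 Proofs of Theorem 1 and Proposition 3

We use a standard testing argument, as in [18]. Number states and actions from $0$.

A *trial with bias $\beta$* is a step that moves to a uniform odd state with probability $1/2+\beta$, and to a uniform even state otherwise. The following step pays $s\bmod2$. All other rewards are zero, and unspecified transitions are uniform. For $0\le\beta\le1/4$, the KL divergence from a trial with bias $0$ to one with bias $\beta$ is $-\frac12\log(1-4\beta^2)\le3\beta^2$.

In each family below, an episode has a *context*, uniform among $S_0$ values. The learner's play selects one of $A_0\ge2$ *options*. Each context has an independent, uniformly chosen good option whose trial has bias $\Delta$. The other options have bias $0$.

Fix one context and the good options of all other contexts. Let $\mathbb P_i$ be the law of both phases when this context's good option is $i$, and let $\mathbb P_0$ be the law when it has none. Suppose that
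$$\frac1{A_0}\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac18. \tag{2}$$
The option that the learner would select in this context in a given episode depends only on the earlier history and its random bits. By Pinsker's and Jensen's inequalities, it is good with probability at most $1/A_0+1/4\le3/4$. The episode's context is independent of that history. Hence the regret, averaged over the family, is at least $\Delta K/4$.

**The term $\sqrt{XK}$.** Place the trial at step 1.

- In the $(S,S,d)$ setting there is one context and the options are the actions. The good action has bias $\Delta$ at every state. Source 1 has bias $\Delta$ everywhere, and source 2 has bias $0$.
- In the $(S,d,A)$ setting the context is a uniform initial state and the option is the parity of the action. At every state, source $m\in\{1,2\}$ has bias $\Delta\,\mathbf 1\{a\equiv m \bmod 2\}$.

Every target slice is a source slice, and the sources do not depend on the good options. The left side of (2) is at most $3\Delta^2K/(S_0A_0)\le3\Delta^2K/X$. Take $\Delta=\frac15\min\{1,\sqrt{X/K}\}$.

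**The source term.** Episodes start at state $0$, and all three MDPs begin with the same deterministic steps.

- In the $(S,S,d)$ setting, apply $s\mapsto(2s+(a\bmod2))\bmod S$ for $\lceil\log_2S\rceil$ steps.
- In the $(S,d,A)$ setting, apply $s\mapsto a\bmod S$ once.

The learner can thus reach any of $S'$ states. The trial comes next, and its options are the $S'A$ reachable pairs. If $(x^*,y^*)$ is the good option, give source 1 the bias $(\Delta/\alpha)\mathbf 1\{y=y^*\}$ and source 2 the bias $0$. Under $\mathbb P_0$ both have bias $0$.

The target slice at $x^*$ is $\alpha Z_1+(1-\alpha)Z_2$, where $Z_m$ is the common slice of source $m$. Every other target slice is $Z_2$. So the coefficient is at most $\alpha$. The left side of (2) is at most
$$\frac{3\Delta^2K}{S'A}+\frac{3\Delta^2N}{\alpha^2Y}.$$
Take $\Delta=\frac17\min\{1,\sqrt{S'A/K},\alpha\sqrt{Y/N}\}$.

In every source above, the slices at each step depend only on the parity of $x$. The normalized parity indicators form a factor whose squared row norms are at most $3/X$. Thus Assumption 1 holds with $d=\mu=2$. Taking the harder of the two families proves Theorem 1.

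**Proposition 3.** Place the trial at step 1, with states as contexts and actions as options. Every next-state distribution is a mixture of the uniform distributions on odd and on even states. Inequality (2) holds for $\Delta=\frac15\min\{1,\sqrt{SA/K}\}$. ∎

### A.2 Proof of Theorem 2

Let $n=S/2$, and write states as $(i,z)\in[n]\times\{\pm1\}$, as in [19]. Set
$$\Delta=\tfrac1{25}\min\big\{1,\sqrt{A/K},\alpha\sqrt{SA/N}\big\},\qquad \epsilon=\Delta/\alpha.$$
Draw $\sigma_a\in\{\pm1\}^n$ uniformly and independently for each action $a$.

**The instances.** At step 1 of source 1, action $a$ leads from every state to $(i,z)$ with probability $(1+\epsilon z\sigma_a(i))/S$. At step 2, source 1 pays $1$. All other source rewards are zero, and all other source transitions are uniform. Both sources have $d=\mu=1$.

For $v\in\{\pm1\}^n$, define a target as follows. Its step 1 slices are $\alpha Z_1+(1-\alpha)Z_2$, so its transition probabilities are $(1+\Delta z\sigma_a(i))/S$. At step 2, state $(i,z)$ has the slice of source 1 if $z=v(i)$, and that of source 2 otherwise. Later steps agree with the sources.

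This target has coefficient at most $\alpha$. The value of first action $a$ is
$$\tfrac12+\tfrac\Delta2\,q_a,\qquad q_a=\langle\sigma_a,v\rangle/n .$$

**Choosing the target.** Each source query depends on only one $\sigma_a$. Hence the posterior given $\mathcal D$ is a product $\bigotimes_a\pi_a$. Each answer has divergence at most $\epsilon^2$ from its law at $\epsilon=0$, so
$$\sum_a\mathbb E\,\mathrm{KL}(\pi_a\,\|\,\text{uniform})=I(\sigma;\mathcal D)\le N\epsilon^2 .$$

Marton's inequality [20] states that any law $\pi$ on $\{\pm1\}^n$ has a coupling with the uniform law whose expected Hamming distance is at most $\sqrt{(n/2)\,\mathrm{KL}(\pi\|\text{uniform})}$.

Let $\mathbb P_a$ be the experiment in which $v$ is drawn given $(\mathcal D,\sigma_a)$ from this coupling for $\pi_a$. By Jensen's inequality,
$$\frac1A\sum_a\mathbb E_a\,q_a\ge1-2\sqrt{\frac{N\epsilon^2}{2nA}}\ge0.92. \tag{3}$$

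**The learner cannot find the action.** Let $\mathbb P_0$ be the experiment in which $v$ is uniform and independent of $(\sigma,\mathcal D)$. Under $\mathbb P_a$, given $\mathcal D$, the vector $v$ is uniform and independent of $(\sigma_{a'})_{a'\ne a}$. So the two experiments can be coupled to have the same $\mathcal D$, $v$ and $(\sigma_{a'})_{a'\ne a}$.

Condition on these variables and on both versions of $\sigma_a$. A target episode contributes divergence only if its first action is $a$, and then at most $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. By convexity, the laws of the learner's observations satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\Delta^2\,\mathbb E_0K_a,$$
where $K_a$ counts those episodes. Thus the first action $a_t$ of any episode $t$ satisfies
$$\frac1A\sum_a\mathbb P_a(a_t=a)\le\frac1A+\sqrt{\frac{3\Delta^2K}{2A}}\le0.55 .$$

Under $\mathbb P_a$, each $q_{a'}$ with $a'\ne a$ is an average of $n$ independent signs. Therefore
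$$\mathbb E_a\max\{0,\max_{a'\ne a}q_{a'}\}\le\sqrt{2\log A/n}\le1/4.$$
It follows that $\frac1A\sum_a\mathbb E_aq_{a_t}\le0.8$. With (3), the average regret is at least $0.06\,\Delta K$.

The target was a randomized function of $(\sigma,\mathcal D)$, so the supremum over targets is at least as large. Some fixed $\sigma$ attains at least the average. ∎

## B Proofs of the Upper Bounds

We assume Theorem 6 here and prove it in Appendix C.

**Lemma 8.** *With probability at least $1-1/K$, the anchors have the following property. For every target with coefficient at most $\alpha$ and all $h,x$, there is $\theta\in\mathbb R^D$ with $\|\theta\|_2\le\alpha\sqrt M$ and*
$$Z_h(x)=\sum_{i\le D}\theta_iZ_{m_i,h}(\bar x_i).$$

*Proof.* The matrix Chernoff bound [21] concerns a sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $R$. If the sum has mean $\lambda I$, its smallest eigenvalue is below $\lambda/2$ with probability at most $de^{-\lambda/(8R)}$.

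Fix $(m,h)$, and let $\Sigma=\sum F(\bar x)F(\bar x)^\top$, summed over the $k$ anchors. Here $\lambda=k/X$ and $R=\mu d/X$. So $\Sigma\succeq kI/(2X)$ except with probability $de^{-2\iota}$.

On this event, every row $F(x')$ is a combination of anchor rows whose coefficient vector has squared norm
$$F(x')^\top\Sigma^{-1}F(x')\le2\mu d/k\le1.$$
The same combination holds for the slices. Substituting it in Definition 1 gives a vector of norm at most $\alpha$ for each source. A union bound over $(m,h)$ finishes the proof. ∎

The next lemma analyzes (1) for general features. In Backup, a cell consists of the pairs with a given $x$.

**Lemma 9.** *Partition the state-action pairs into $X$ cells. Fix $V:\mathcal S\to[0,\Lambda]$ and $\phi:\mathcal S\times\mathcal A\to\mathbb R^D$. Define $\hat Q$ and $b$ by (1), using those of $n$ i.i.d. transitions from $\rho$ that lie in the cell of the queried pair.*

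*(i) Suppose that on each cell $\mathcal T_hV$ is within $\xi$ of a linear function of $\phi$. Then $|\hat Q-\mathcal T_hV|\le b$ everywhere, except with probability $2SAe^{-2\iota}$.*

*(ii) In all cases,*
$$\mathbb E\,\mathbb E_\rho\min\{\Lambda,2b\}\le3\Lambda\sqrt{\iota DX/n}+5\xi\sqrt D.$$

*Proof.* (i) Condition on the sampled pairs, which fixes $w$. The weights reproduce linear functions of $\phi$ exactly. So the bias of $\hat Q$ is at most
$$\xi(1+\|w\|_1)\le\xi+\xi\sqrt{|I_x|}\,\|w\|_2.$$
By Hoeffding's inequality, the noise exceeds $\Lambda\sqrt\iota\|w\|_2$ with probability at most $2e^{-2\iota}$. Take a union bound over pairs.

(ii) Add a query drawn from $\rho$ to the sample, giving $n+1$ exchangeable points. For each point $t$, let $u_t=\min\{1,\|w\|_2\}$, where $w$ is the shortest representation of its feature by the other points of its cell.

Within one cell, let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $\phi_t$. Then
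$$\phi_t=\sum_{t'}\Pi_{tt'}\phi_{t'},\qquad \sum_{t'\ne t}\Pi_{tt'}^2=\Pi_{tt}(1-\Pi_{tt}).$$
If $\Pi_{tt}\le1/2$, the weights $\Pi_{tt'}/(1-\Pi_{tt})$, $t'\ne t$, represent $\phi_t$ with squared norm at most $2\Pi_{tt}$. Hence $u_t^2\le2\Pi_{tt}$ in all cases, and $\sum_tu_t^2\le2D$ on each cell.

By exchangeability, the query's value $u$ satisfies
$$\mathbb Eu^2\le\frac{2DX}{n+1},\qquad \mathbb E\big[|I_x|\,u^2\big]\le2D .$$
Also $\min\{\Lambda,2b\}\le2(\Lambda\sqrt\iota+\xi\sqrt{|I_x|})u+2\xi$. Jensen's inequality gives the claim. ∎

### B.1 Proof of Theorem 4

If $n_0=0$, the learner may act arbitrarily: since $\alpha\ge1/M$, the claimed bound exceeds $HK$. Otherwise, condition on the event of Lemma 8. Its failure adds at most $H$ to the regret.

Fix $V$. By Lemma 8,
$$\mathcal T_hV(x,y)=\langle\theta,\mathbb E\phi(y)\rangle,$$
where $\theta$ depends on $(h,x)$ but not on the source block. The error $\langle\theta,\phi(y)-\mathbb E\phi(y)\rangle$ is a sum of independent terms whose squared ranges total at most $\alpha^2M\Lambda^2/n_0$. By Hoeffding's inequality it is at most $\xi$ in absolute value for all $(x,y)$, except with probability $2SAe^{-2\iota}$.

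Now apply Lemma 9 conditionally on the block. Since $4SAe^{-2\iota}\le1/(4HK^2)$, Backup is accurate with
$$\varepsilon_1=3\Lambda\sqrt{\iota DX},\qquad \varepsilon_2=5\xi\sqrt D=\tilde O\big(\alpha H^{5/2}D\sqrt{MY/N}\big).$$
Theorem 6 and $D=\tilde O(\mu dM)$ give the result. ∎

### B.2 Proofs of Corollaries 5 and 7

For Corollary 7(a), apply Lemma 9 with one cell per pair, $\phi=1$ and $\xi=0$, and then Theorem 6.

For (b), use Hoeffding's inequality and a union bound over all subsets of states. With probability at least $1-1/K$, every stored empirical distribution is within $O(\sqrt{S\iota/n_0})$ of the truth in total variation.

Condition on source data for which this event and that of Lemma 8 hold. Since $\|\theta\|_1\le\alpha\sqrt{MD}$, multiplying $\xi$ by $O(\sqrt{DS})$ makes the hypothesis of Lemma 9(i) hold for every $V$ and every target. Apply Theorem 6 conditionally on the source data.

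For (c), draw each source's anchors along its own mode, and use $S+A$ in place of $Y$ in $n_0$. The proof of Lemma 8 gives
$$\mathcal T_hV(s,a)=\langle\theta_s,\mathbb E\phi(a)\rangle+\langle\theta'_a,\mathbb E\phi'(s)\rangle,\qquad \|\theta_s\|_2^2+\|\theta'_a\|_2^2\le\alpha^2M .$$
Repeat the proof of Theorem 4 with a single cell and the features $(e_s\otimes\phi(a),\,e_a\otimes\phi'(s))$, whose dimension is at most $D(S+A)$.

Corollary 5 follows from Theorems 1 and 4, Corollary 7(a), and the trivial bound $HK$. In the case $S>A$ of the $(S,d,A)$ setting, $N\ge\alpha^2K/A$ implies $\alpha K\sqrt{A/N}\le\sqrt{S'AK}$. ∎

## C Proof of Theorem 6

The functions passed to Backup at step $h$ of round $j$ depend only on earlier rounds and on the groups and blocks of later steps. Given these, group $h$ and block $(j,h)$ are fresh. So the accuracy conditions apply to every call.

We analyze an idealized run in which each $\hat Q$ is projected onto $[\mathcal T_hV-b,\mathcal T_hV+b]$. There are at most $2HK$ calls. The real and idealized runs therefore agree except with probability $1/(2K)$, which adds at most $H$ to the regret.

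Primes denote values after a round's update. We omit $(h,s)$ where possible.

**Lemma 10.** *Initially and after every round,*
$$|p|\le1,\qquad 0<\nu-\underline V\le\Lambda\tau,\qquad \overline Q_h\ge\mathcal T_h\overline V_{h+1},\qquad \underline Q_h\le\mathcal T_h\underline V_{h+1}. \tag{4}$$
*The quantities $\overline Q,\nu,\tau,\overline V$ never increase. Moreover,*
$$p'(a)\le e^{1/H}p(a), \tag{5}$$
$$\overline V-\overline V'\ge\langle p',\overline Q-\overline Q'\rangle+\frac{g}{\Lambda H},\qquad\text{where } g=(1-|p'|)(\nu'-\underline V'). \tag{6}$$

*Proof.* Initially $p$ is uniform and $\overline V_h=(H-h+1)(1+\ell)\le\Lambda$, so (4) holds.

We first record what (4) implies. Since $A\ge2$ and $|p|\le1$, we have $\overline V\ge\nu>\max_a\overline Q(a)$. Backward induction then gives
$$0\le\underline V\le V^{\rm gr}\le V^*<\nu\le\overline V,$$
where $V^{\rm gr}$ is the value of the greedy policy for $\underline Q$.

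Assume (4) before a round and argue backward in $h$. We have $\overline V'_{h+1}\le\overline V_{h+1}$ and $\underline V'_{h+1}\ge\underline V_{h+1}$. Together with the valid confidence bounds, this gives the last two inequalities of (4) for the new values. In particular $\underline V'\le V^*<\nu$, so
$$0<\tau'=(\nu-\underline V')/\Lambda\le\tau.$$

Since $\overline Q'\le\overline Q<\nu$,
$$e^{(\overline Q'(a)-\nu)/\tau'}\le p(a). \tag{7}$$
Summing (7) over $a$ shows that $\nu'\le\nu$. The definition of $\nu'$ gives $|p'|\le1$ and
$$(\Lambda-1)\tau'\le\nu'-\underline V'\le\Lambda\tau'. \tag{8}$$
This proves (4). Inequality (5) follows from (7) and $\nu'\ge\nu-\tau'/H$.

The function $(Q,\nu,\tau)\mapsto\nu+\tau\sum_ae^{(Q(a)-\nu)/\tau}$ is jointly convex for $\tau>0$. Its gradient at the new point is
$$\Big(p',\ \ 1-|p'|,\ \ \sum_ap'(a)(1-\log p'(a))\Big),$$
which is nonnegative. Hence
$$\overline V-\overline V'\ge\langle p',\overline Q-\overline Q'\rangle+(1-|p'|)(\nu-\nu')\ge0 .$$
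If $|p'|<1$, then $\nu-\nu'=\tau'/H\ge(\nu'-\underline V')/(\Lambda H)$. This proves (6) and closes the induction. ∎

In particular, all functions passed to Backup take values in $[0,\Lambda]$.

Let $\pi'$ be the policy after round $j$, and let $V^{\pi'}$ be its value when active. Define
$$R_h=\overline V'_h-\min\{\underline V'_h,V_h^{\pi'}\},\qquad \mathcal R_j=\mathbb ER_1(s_1),\qquad u_j=\mathbb E(\overline V'_1-V_1^*)(s_1).$$
Then $0\le u_j\le\mathcal R_j$, and each episode of round $j+1$ has regret at most $\mathcal R_j$. Let $u_0\le\Lambda$ be the initial value of $\mathbb E(\overline V_1-V_1^*)(s_1)$.

**Lemma 11.** *For $1\le j<J$,*
$$\mathcal R_j\le\Gamma(u_{j-1}-u_j)+7\Gamma H\,\varepsilon(n_j).$$

*Proof.* Define the error
$$\delta_h=(\overline Q'_h-\mathcal T_h\overline V'_{h+1})+(\mathcal T_h\underline V'_{h+1}-\underline Q'_h).$$
The two terms lie in $[0,\min\{\Lambda,2b^+\}]$ and $[0,\min\{\Lambda,2b^-\}]$, respectively.

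In an episode of $\pi'$, let $G$ be the expected sum of $g_h(s_h)$ over the states entered while active. Let $E$ be the expected sum of $\delta_h(s_h,a_h)$ over the actions chosen while active.

*The error is small.* Let $\rho_h$ be the law of $(s_h,a_h)$ under the policy that collected the data. By (5), an active trajectory is at most $e$ times as likely under $\pi'$ as under that policy. Hence
$$\mathbb EE\le e\sum_h\mathbb E\,\mathbb E_{\rho_h}\delta_h\le2eH\varepsilon(n_j). \tag{9}$$

*Becoming inactive is paid for by progress.* By (4),
$$\overline Q_h-\overline Q'_h\ge P_h(\overline V_{h+1}-\overline V'_{h+1})-\delta_h.$$
Substituting in (6) and unrolling over $h$ gives
$$G\le\Lambda H\Big(\mathbb E_{s_1}(\overline V_1-\overline V'_1)(s_1)+E\Big). \tag{10}$$

*These two terms control the gap.* Since $\overline Q'(a)=\nu'+\tau'\log p'(a)$,
$$\overline V'=\langle p',\overline Q'\rangle+(1-|p'|)\nu'+\tau'\sum_ap'(a)(1-\log p'(a)).$$
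The last sum is at most $|p'|\,(1+\log(A/|p'|))\le\ell$. We also have
$$\underline V'_h\ge\langle p',\underline Q'_h\rangle+(1-|p'|)\underline V'_h,\qquad V^{\pi'}_h\ge\langle p',\mathcal T_hV^{\pi'}_{h+1}\rangle+(1-|p'|)\underline V'_h .$$
Subtracting each of these from the identity for $\overline V'$ yields
$$R_h\le\ell\tau'+g_h+\langle p',\delta_h+P_hR_{h+1}\rangle .$$
By (8), $R_h\ge(\Lambda-1)\tau'\ge(H+1)\ell\tau'$. Therefore
$$R_h\le(1+1/H)\big(g_h+\langle p',\delta_h+P_hR_{h+1}\rangle\big).$$
Unrolling gives $\mathbb E_{s_1}R_1(s_1)\le e(G+E)$.

Combining this with (9) and (10),
$$\mathcal R_j\le e\Lambda H(u_{j-1}-u_j)+2e^2(\Lambda H+1)H\varepsilon(n_j).$$
The lemma follows because $u_{j-1}\ge u_j$, $\Gamma=3\Lambda H$ and $\Lambda H\ge3$. ∎

**Proof of Theorem 6.** Multiply Lemma 11 by $\gamma^j$ and sum over $1\le j<J$. Summation by parts, with $\Gamma(\gamma-1)=1/2$ and $u_j\le\mathcal R_j$, gives
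$$\sum_{j<J}\gamma^j\mathcal R_j\le\gamma\Gamma\Lambda+\frac12\sum_{j<J}\gamma^j\mathcal R_j+7\Gamma H\sum_{j<J}n_j\varepsilon(n_j).$$

Round 1 has regret at most $2H^2$, and round $j+1$ has at most $3H\gamma^j$ episodes. The total regret is therefore
$$O\Big(H\Gamma\Lambda+\Gamma H^2\sum_{j<J}\big(\varepsilon_1\sqrt{n_j}+\varepsilon_2n_j\big)\Big).$$
Finally, $\sum_{j<J}n_j\le K/H$, so $\sum_{j<J}\sqrt{n_j}\le\sqrt{JK/H}$. Substituting $\Lambda=\tilde O(H)$ and $\Gamma,J=\tilde O(H^2)$ completes the proof. ∎
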